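# Limits of shallow shadows: Tight local–global trade-offs for circuits of independent random two-qubit gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow shadows of logarithmic depth reproduce the Frobenius-norm variance bound of global Clifford shadows, and they estimate local observables with a variance polynomial in the number $n$ of qubits. We determine how small this polynomial can be made. We consider ancilla-free circuits of any geometry and depth whose two-qubit gates are drawn independently and preceded by random single-qubit Cliffords. We require the Frobenius-norm bound, up to a constant, on average over input states. For uniformly random Clifford gates, the smallest possible variance for single-qubit Paulis is then $\Theta(n/\log n)$, only a logarithm better than measuring one qubit at a time. For arbitrary gate distributions it is $\Theta(\sqrt n)$. For Paulis of fixed weight $w$, both quantities are raised to the power $w$. No post-processing avoids the square root: if independent runs of such a circuit yield every stabilizer fidelity to every accuracy $\epsilon$ from $\mathrm{poly}(n)/\epsilon^2$ copies, then the local variance is at least $n^{1/2-o(1)}$. Independence is essential, as one shared random bit removes the trade-off. The lower bounds follow from a Lee–Yang theorem: for every circuit in this class, the generating polynomial of the eigenvalues of the measurement channel has all its zeros on one fixed circle.

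## I. Introduction

Classical shadows predict many properties of a quantum state from one set of randomized measurements [1]. The two original schemes have opposite strengths. Random Pauli measurements estimate a Pauli operator of weight $w$ with variance at most $3^w$, but can have exponential variance for fidelities. Random global Clifford measurements have variance $\mathcal O(\|O\|_F^2)$ for every observable $O$. This is constant for fidelities, but exponential even for a single-qubit Pauli.

Bertoni, Haferkamp, Hinsche, Ioannou, Eisert and Pashayan [2], and concurrently Akhtar, Hu and You [3], interpolated between the two schemes with brickwork circuits of adjustable depth. Ref. [2] proposed logarithmic depth as a "sweet spot" and supported this with two bounds on the variance averaged over input states. The Frobenius-norm bound holds with a constant prefactor, and geometrically local Paulis have variance $n^{\mathcal O(1)}$. The first bound has since been strengthened. For two layers of logarithmic-size Clifford blocks, guarantees for all input states were proved with a small bias [4], and then with no bias [5]. The accompanying local bound in Ref. [5] is again $\mathrm{poly}(n)$.

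This leaves a large gap to the variance $3$ of random Pauli measurements. One might hope to close it with a different depth, connectivity or choice of gates. There are two obstacles to ruling this out.

1. At arbitrary depth and connectivity, light cones give no independence between distant qubits.
2. No identity valid for all ensembles can suffice. Tossing one coin to choose between the two original schemes retains both guarantees up to a factor of two.

Here, we determine the trade-off for ancilla-free circuits of independent, locally randomized two-qubit gates. Let $K$ be the best constant in the averaged Frobenius-norm bound. Let $L$ be the harmonic mean of the squared shadow norms of the single-qubit Paulis. Our results for $K=\mathcal O(1)$ are as follows.

| Ensemble | Smallest possible $L$ |
|---|---|
| Brickwork of Ref. [2], any depth | between $\Omega(n/\log n)$ and $5n$ |
| Uniformly random Clifford gates, any architecture | $\Theta(n/\log n)$ |
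| Arbitrary gate distributions, any architecture | $\Theta(\sqrt n)$ |
| Two circuits selected by a coin (not independent) | at most $6$ |

For uniformly random gates the implication also runs backwards: $L\ge 2n$ implies $K\le2$. Up to a logarithm, such a circuit is good for global observables exactly when it is bad for local ones. For arbitrary gates we find the optimal $K$ as a function of $L$, within a factor $\sqrt2+o(1)$, for all $20\le L\le n^{3/4}$. The lower bounds apply a fortiori to worst-case shadow norms. The matching examples concern the averaged norm, as does the theorem of Ref. [2].

The main tool is a structural result. The generating polynomial of the channel eigenvalues factorizes as though the qubits were measured in independent pairs, however deep the circuit is.

The closest earlier work is that of Ippoliti, Li, Rakovszky and Khemani [6]. They explain the optimal brickwork depth for a Pauli string through a competition between operator spreading and relaxation. Their mean-field analysis suggests a roughly linear trade-off in one dimension, but gives no lower bound over architectures. Refs. [7, 8] optimize measurements for Paulis of prescribed support and observe that other supports pay for the gain. Lower bounds for anti-concentration [9] do not settle our question, because circuits made of disconnected blocks can have bounded $K$ without anti-concentrating.

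Our proof follows the tradition of the Lee–Yang theorem [10, 11], and in particular the proof by Borcea, Brändén and Liggett that symmetric exclusion preserves stable polynomials [12]. We also use the known relation between quantum weight enumerators and swap tests [13, 14]. Zero-free discs for a different polynomial attached to quantum circuits appear in Ref. [15]. We are not aware of an earlier circle theorem for the second moments of general random circuits.

## II. Notation and overview

As in Ref. [2], $n\ge2$ is even. We write $\mathcal P_n=\{\mathbb I,X,Y,Z\}^{\otimes n}$, and $|P|$ for the weight of $P\in\mathcal P_n$. For variables $s_1,\dots,s_n$ and $\alpha\subseteq[n]$, we put $s^\alpha=\prod_{i\in\alpha}s_i$.

Section III recalls the protocol and defines our ensembles, and Section IV outlines the argument. Section V gives two representations of the measurement channel. Section VI states the lower bounds and Section VII the matching examples. The longer proofs are in the appendices.

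## III. The shallow shadows protocol

In each round, a random unitary $U$ is applied to a copy of $\rho$ and the computational basis is measured, with outcome $b$. With $|\phi\rangle=U^\dagger|b\rangle$, the measurement channel is

$$\mathcal M(\rho)=\mathbb E_U\sum_b\langle\phi|\rho|\phi\rangle\,|\phi\rangle\langle\phi| ,$$

and $\langle\phi|\mathcal M^{-1}(O)|\phi\rangle$ is an unbiased estimator of $\mathrm{tr}(O\rho)$.

An **independent-gate ensemble** has the form

$$U=V_R\cdots V_1\,C,\qquad V_r=W_r\,(C_r\otimes C_r').$$

Here $V_r$ acts on a fixed but arbitrary pair of qubits, and $R$ is arbitrary. The gate $W_r$ has any distribution on $\mathrm U(4)$, which may depend on $r$ and may be deterministic. The gates $C_r,C_r'$ and the $n$ tensor factors of $C$ are uniformly random single-qubit Cliffords. All of these choices are independent.

The ensemble is of **Haar type** if the distribution of each $W_r$ is a mixture of the identity, the swap and a uniformly random two-qubit Clifford. This includes the brickwork of Ref. [2] and the diluted circuits of Ref. [6]. It also includes circuits on randomly chosen pairs, because independent random swaps can generate a uniform permutation (Appendix E).

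We recall some standard consequences of the layer $C$ [2, 16]. From now on, expectations over $\phi$ take $b$ to be *uniform*. Invariance under single-qubit Cliffords gives

$$\mathbb E\,\langle\phi|P|\phi\rangle\langle\phi|P'|\phi\rangle=\delta_{P,P'}\,t_P,\qquad \mathcal M(P)=t_P P, \tag{1}$$

where $t_P=t_S$ depends only on the support $S$ of $P$. The estimator of $P$ has second moment $1/t_P$ on every state, so this is the squared shadow norm of $P$. For $O=\sum_P\beta_PP$, the second moment averaged over a state 1-design is the squared *locally scrambled shadow norm*

$$\|O\|_{\mathrm{LS}}^2=\sum_P\beta_P^2/t_P .$$

It is at most the squared worst-case shadow norm. We measure global and local performance by

$$K=\sup_{O\neq 0}\frac{\|O\|_{\mathrm{LS}}^2}{\|O\|_F^2}=\max_S\frac{2^{-n}}{t_S},\qquad L_w=\binom nw\Big/\sum_{|S|=w}t_S ,$$

with $1/0=\infty$. We abbreviate $L=L_1$ and $t=1/L$. A Bloch vector has length at most one, so $t\le1/3$. By Markov's inequality, at least half of all weight-$w$ Paulis have squared shadow norm at least $L_w/2$.

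In this notation, Ref. [2] shows that logarithmic-depth brickwork has $K\le2+o(1)$ and $L\le n^{\mathcal O(1)}$.

## IV. Overview of the method

> **From independent gates to a trade-off**
>
> 1. Collect the eigenvalues in a polynomial $G$. Its slope at $0$ is $n/L$, and it is at least $1/K$ on $[-1,0]$.
> 2. Express $G$ through the number of singlets found in qubit-wise swap tests on two copies of $\phi$.
> 3. Show that every gate preserves a zero-free region of the singlet generating polynomial.
> 4. Deduce that $G$ factorizes. A large slope at $0$ then forces $G$ to become small on $[-1,0]$, which gives the square-root bound.
> 5. For Haar type, add the fact that $G(y-1)$ has nonnegative coefficients. This gives the nearly linear bound.

## V. Representations of the measurement channel

Define

$$G(x)=\sum_{S\subseteq[n]}t_S\,x^{|S|},\qquad g_a(x)=1+2ax+\frac{1-2a}{3}x^2 .$$

Up to a rescaling of $x$, $G$ is the averaged Shor–Laflamme weight enumerator of $\phi$ [13]. For $a=(1-4p)/3$ we have

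$$g_a(x)=(1-p)\left(1+\frac x3\right)^2+p\,(1-x)^2 . \tag{2}$$

Hence $g_a$ is nonnegative on the real line for $a\in[-1,1/3]$.

**Theorem 1 (Circle theorem).** *For every independent-gate ensemble there are $a_1,\dots,a_{n/2}\in[-1,1/3]$ such that*

$$G(x)=\prod_{j=1}^{n/2}g_{a_j}(x).$$

*In particular, all zeros of $G$ lie on the circle $|x+1|=2$.*

The proof is in Appendix A. It shows that the number of singlets is distributed as twice a sum of independent Bernoulli variables. The factors need not correspond to physical pairs of qubits, and some $a_j$ may be negative.

**Corollary 2.** *For every independent-gate ensemble, every real $x$ and every $r\in[0,1]$,*

$$0\le G(x)\le g_t(x)^{n/2}, \tag{3}$$

$$\sum_S(1-r)^{|S|}r^{n-|S|}\,t_S=2^{-n}G(4r-1). \tag{4}$$

*Consequently $G(x)\ge1/K$ for $x\in[-1,3]$.*

*Proof.* Comparing linear coefficients shows that the $a_j$ have mean $t$. Since $g_a(x)$ is nonnegative and affine in $a$, the AM–GM inequality gives (3). Equation (2) gives $r^2g_a((1-r)/r)=g_a(4r-1)/4$, and taking the product over $j$ gives (4). This is a form of the quantum MacWilliams identity [13]. Finally, the left side of (4) is an average of eigenvalues, so it is at least $2^{-n}/K$. ∎

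For Haar type there is a second representation. It is the biased random walk of Ref. [9], written in terms of the eigenvalues.

**Lemma 3.** *For every ensemble of Haar type there is a random set $A\subseteq[n]$ with $t_S=\Pr(S\subseteq A)$ for all $S$. Moreover,*

$$G(y-1)=\mathbb E\,y^{|A|},\qquad \Pr(A=\emptyset)=\frac1K,\qquad \mathbb E|A|=\frac nL .$$

The proof is in Appendix B. By this lemma, making both $K$ and $L$ constant would require $A$ to be empty with constant probability and of size $\Omega(n)$ with constant probability. A coin achieves exactly this. Theorem 1 prevents independent gates from doing so.

The conclusions of Theorem 1 and Lemma 3 survive limits of the eigenvalues. At the level of second moments, a uniformly random Clifford on any set of qubits is a limit of two-qubit circuits of Haar type. Our lower bounds therefore also cover the block ensembles of Refs. [4, 5].

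## VI. Limits on performance guarantees

We start with the gates used in Ref. [2].

**Theorem 4.** *Let an ensemble of Haar type satisfy $K\le e^\kappa$ with $0<\kappa\le n$, and put $\ell=\ln(en/\kappa)$. Then, for $1\le w\le n$,*

$$L\ge\frac{n}{39\,\kappa\ell},\qquad L_w\ge\left(\frac{n}{107\,(\kappa+w)\,\ell}\right)^{w}.$$

*Conversely, every ensemble of Haar type with $L>n$ has $K\le L/(L-n)$.*

The proof is in Appendix C. For comparison, one could choose $w$ qubits at random, measure them in random Pauli bases and discard the rest. This has second moment $3^w\binom nw$. For bounded $K$ and fixed $w$, no circuit of Haar type improves on this by more than a factor $\mathcal O(\log^wn)$. In the other direction, $L\le n^{1-\delta}$ forces $K\ge\exp(\Omega(n^\delta/\log n))$.

Other gate distributions need not satisfy Lemma 3, and they obey a different law.

**Theorem 5.** *Let an independent-gate ensemble satisfy $K\le e^\kappa$ with $\kappa>0$. Then, for $1\le w\le n$,*

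$$L\ge\sqrt{\frac{3n}{2\kappa}},\qquad L_w\ge\left(\frac{n}{e^2(\kappa+w)}\right)^{w/2}.$$

*If $L\ge5$, then more precisely*

$$K\ge K_*(L):=\left(1-\frac{3}{L(L-2)}\right)^{-n/2}.$$

*Proof.* By Corollary 2, $K\ge g_t(x)^{-n/2}$ for $x\in[-1,0]$. We have $g_t(-3t)=1-3t^2-6t^3\le e^{-3t^2}$, so $\kappa\ge3nt^2/2$. This is the first bound.

The minimum of $g_t$ on the real line is $1-3t^2/(1-2t)$, attained at $x=-3t/(1-2t)$. This point lies in $[-1,0]$ when $t\le1/5$, which gives $K\ge K_*(L)$.

The coefficients of $G$ are nonnegative and $\binom nw\ge(n/w)^w$. Hence, for every $x>0$,

$$L_w\ge\frac{(nx/w)^w}{G(x)} . \tag{5}$$

Take $x=w/\sqrt{n(\kappa+w)}$. By (3) and the first bound,

$$\ln G(x)\le ntx+\frac{nx^2}{6}\le\left(\sqrt{2/3}+\frac16\right)w\le w .$$

Substituting into (5) gives the bound on $L_w$. ∎

So far, global performance has been measured by the variance of the standard estimator over all observables. The square-root barrier persists if one asks only for fidelities and allows biased or nonlinear estimators.

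**Theorem 6.** *Fix an independent-gate ensemble with $L<\infty$, and let $m$ be $1$ or a positive even integer. There is a stabilizer state $\psi$ with the following property. Suppose a procedure receives $T$ independent records $(U,b)$ and, for every $\rho$, estimates $\langle\psi|\rho|\psi\rangle$ with probability at least $2/3$ to accuracy*

$$\epsilon=\frac1{10}\left(\frac{3}{4L}\right)^m .$$

*Then $T\ge\frac49\left(\frac{n}{2m}\right)^m$.*

The proof is in Appendix D. Suppose that, for a family of ensembles, $\mathcal O(n^a\epsilon^{-c})$ copies suffice for all stabilizer targets and all accuracies. Theorem 6 gives $L=\Omega(n^{(1-a/m)/c})$ for every fixed admissible $m$, and so

$$L\ge n^{1/c-o(1)} .$$

Thus a polynomial sample complexity for fidelities always forces a polynomially growing local variance. The global Clifford rate $\mathcal O(\epsilon^{-2})$ forces $L=\Omega(\sqrt n)$.

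The local cost is also independent of the estimator. By (1), the records of $(\mathbb I+\epsilon P)/2^n$ and $\mathbb I/2^n$ have $\chi^2$-divergence $\epsilon^2t_P$. Distinguishing these states therefore takes $\Omega(1/(t_P\epsilon^2))$ rounds.

## VII. Examples

Three ensembles show that Theorems 4 and 5 are sharp and locate the brickwork relative to them.

**Theorem 7.**

(a) *The circular brickwork of Ref. [2] has a depth $d=\Theta(\log n)$ at which $K\le2$ and $L<5n$.*

(b) *Let $1\le\kappa\le n$ and $\ell=\ln(en/\kappa)$. There is a circuit of uniformly random two-qubit Cliffords on a line with $K\le e^\kappa$ and $1/t_S\le(17n/(\kappa\ell))^{|S|}$ for all $S$.*

(c) *For every $L\in[20,n^{3/4}]$ there is an independent-gate ensemble with this value of $L$, with $1/t_S\le L^{|S|}$ for all $S$, and with*

$$K\le(\sqrt2+o(1))\,K_*(L).$$

*The error term tends to zero as $n\to\infty$, uniformly in $L$.*

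The proof is in Appendix E. Part (b) uses disjoint Clifford blocks. Part (c) applies a partly entangled pair measurement, of the kind studied in Ref. [7], after a random shuffle. We use these ensembles only as witnesses for the lower bounds.

As an illustration, require $K\le2$. Every independent-gate ensemble then has $L\ge1.47\sqrt n$. For large $n$ the value $L=3\sqrt n$ is attained, since $\sqrt2\,e^{1/6}<2$.

## VIII. Discussion

The polynomial cost of local observables in shallow shadows is unavoidable. For single-qubit observables and the gates of Ref. [2], the optimal exponent is one, and the original brickwork is within a logarithm of the best architecture. Other independent gates lower the exponent to one half and no further. An experiment that needs both few-body observables and the Frobenius-norm guarantee should therefore randomize its depth. An equal mixture of depth zero and the depth in Theorem 7(a) has $L\le6$ and $K\le4$.

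Several questions remain. We have not shown that the scalings in Theorem 7 are attainable with the worst-case shadow norm in place of the locally scrambled one. A logarithmic gap remains for the brickwork itself. Ancillas and adaptive measurements lie outside our model.

Finally, Theorem 1 does not extend to arbitrary larger gates. Apply a uniformly random four-qubit Clifford with probability $1/10$, and the identity otherwise. The singlet polynomial of Appendix A is then proportional to $1305+54s^2+s^4$, whose zeros are not imaginary. It would be interesting to know whether a polynomial trade-off nevertheless holds for all gates of bounded size.

## Appendix A: Proof of Theorem 1

Call a polynomial *stable* if it does not vanish when all its variables have positive real part. We use two standard facts.

**(F1)** Differentiating a stable polynomial in one variable, or setting one variable to zero, gives a polynomial that is stable or identically zero [17, Lemma 2.4].

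**(F2)** Let $f\neq0$ be a real multi-affine polynomial. If $\partial_if\,\partial_jf-f\,\partial_i\partial_jf\ge0$ at all real points for all $i\ne j$, then $f$ does not vanish when all its variables have positive imaginary part [18, Theorem 5.6].

The first lemma is a standard contraction step in the style of Ref. [11].

**Lemma 8.** *Let $F=F_{00}+F_{10}s+F_{01}u+F_{11}su$ be stable, where the $F_{ij}$ are polynomials in further variables. Then $F_{00}+F_{11}$ is stable or zero.*

*Proof.* The map $s\mapsto1/s$ preserves the right half-plane. Hence $sF(s,1/s)=F_{01}+(F_{00}+F_{11})s+F_{10}s^2$ is stable. Differentiate in $s$, set $s=0$ and use (F1). ∎

**Lemma 9.** *Let $\Gamma=c_0+\sum_{i<j}c_{ij}s_is_j+c_{1234}s_1s_2s_3s_4$ be a nonzero polynomial in $s_1,\dots,s_4$ with nonnegative coefficients. Put*

$$D_0=\sqrt{c_0c_{1234}},\quad D_1=\sqrt{c_{12}c_{34}},\quad D_2=\sqrt{c_{13}c_{24}},\quad D_3=\sqrt{c_{14}c_{23}} .$$

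*If each $D_k$ is at most the sum of the other three, then $\Gamma$ is stable. In particular, $\Gamma$ is stable if it involves at most three variables.*

*Proof.* Let $f(r)=\Gamma(-\mathrm ir_1,\dots,-\mathrm ir_4)$, which is real and multi-affine. The hypothesis is invariant under permutations of the variables, so it suffices to check (F2) for the pair $(1,2)$. With $v=r_3r_4$,

$$
\begin{aligned}
\partial_1f\,\partial_2f-f\,\partial_1\partial_2f
&=(c_{13}r_3+c_{14}r_4)(c_{23}r_3+c_{24}r_4)+(c_0-c_{34}v)(c_{12}-c_{1234}v)\\
&\ge2(D_2D_3+D_0D_1)|v|+(D_2^2+D_3^2-D_0^2-D_1^2)\,v ,
\end{aligned}
$$

by two applications of AM–GM. For $v\ge0$ the last line equals $[(D_2+D_3)^2-(D_0-D_1)^2]\,|v|$. For $v<0$ it equals $[(D_0+D_1)^2-(D_2-D_3)^2]\,|v|$. Both are nonnegative by hypothesis. If a variable is absent, then all $D_k$ vanish. ∎

**The singlet polynomial.** On two copies of qubit $i$, let $\Pi_i^-$ be the singlet projector and $\Pi_i^+=\mathbb I-\Pi_i^-$. Put $\Pi_\alpha=\prod_{i\in\alpha}\Pi_i^-\prod_{i\notin\alpha}\Pi_i^+$. For a random pure state $\phi$, define

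$$\Omega=\mathbb E\,|\phi\rangle\langle\phi|^{\otimes2},\qquad H(s_1,\dots,s_n)=\sum_\alpha\mathrm{tr}(\Pi_\alpha\Omega)\,s^\alpha .$$

This is a probability generating polynomial. Exchanging the two copies acts as $(-1)^{|\alpha|}$ on the range of $\Pi_\alpha$, so only sets of even size occur. Single-qubit unitaries applied to $\phi$ leave $H$ unchanged.

We build $U^\dagger|b\rangle$ by applying $V_R^\dagger,\dots,V_1^\dagger$ in turn, and show by induction that $H$ stays stable. Initially $H=1$. The final layer $C^\dagger$ has no effect on $H$.

**One gate as a Markov kernel.** Suppose the next gate is $W^\dagger$ on qubits $i,j$, followed by its single-qubit Cliffords. Let $J\subseteq\{i,j\}$ consist of those qubits on which a gate has already acted.

The last operation on a qubit in $J$ was an independent single-qubit Clifford. On two copies, averaging over it has the same effect as measuring $\{\Pi^+,\Pi^-\}$ and preparing $\Pi^+/3$ or $\Pi^-$ accordingly. A qubit in $\{i,j\}\setminus J$ is independent of everything else, and its two-copy state is $(|00\rangle\langle00|+|11\rangle\langle11|)/2$. Therefore

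$$\Omega=\sum_{\alpha\subseteq J}\omega_\alpha\otimes\Omega_\alpha ,$$

where $\omega_\alpha$ is the product of these states on qubits $i,j$, with singlets on $\alpha$, and $\Omega_\alpha$ acts on the other qubits. Correspondingly, $H=\sum_{\alpha\subseteq J}s^\alpha H_\alpha$, where $H_\alpha$ does not involve $s_i,s_j$.

Write $z_i,z_j$ for the variables of the two qubits after the gate, and restrict the projectors $\Pi_\beta$ to these qubits. The new polynomial is

$$H'=\sum_{\alpha\subseteq J}\ \sum_{\beta\subseteq\{i,j\}}Q(\alpha,\beta)\,z^\beta H_\alpha,\qquad Q(\alpha,\beta)=\mathbb E\,\mathrm{tr}\big[\Pi_\beta\,(W^\dagger)^{\otimes2}\omega_\alpha W^{\otimes2}\big].$$

The kernel $Q$ is stochastic. It vanishes unless $|\alpha|+|\beta|$ is even, because $W^{\otimes2}$ commutes with the exchange of copies. Define

$$\Gamma(u,z)=\sum_{\alpha,\beta}Q(\alpha,\beta)\,u^\alpha z^\beta .$$

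If $\Gamma$ is stable, then so is $H(s)\Gamma(u,z)$. Applying Lemma 8 to the pairs $(s_k,u_k)$ for $k\in J$ turns this product into $H'$. Since $H'(1,\dots,1)=1$, the result is nonzero and hence stable.

**Stability of $\Gamma$.** If $|J|\le1$, then $\Gamma$ has at most three variables and Lemma 9 applies.

Let $J=\{i,j\}$. Then $\omega_\alpha=\Pi_\alpha/\mathrm{tr}\,\Pi_\alpha$, with traces $9,3,3,1$ for $\alpha=\emptyset,\{i\},\{j\},\{i,j\}$. Conjugation fixes the identity, so $\sum_\alpha\mathrm{tr}(\Pi_\alpha)Q(\alpha,\beta)=\mathrm{tr}\,\Pi_\beta$. Together with stochasticity and parity, this leaves two parameters $p\in[0,1/9]$ and $q\in[0,1]$:

$$
\begin{aligned}
\Gamma={}&(1-p)+p\,z_iz_j+9p\,u_iu_j+(1-9p)\,u_iu_jz_iz_j\\
&+(1-q)(u_iz_i+u_jz_j)+q\,(u_iz_j+u_jz_i).
\end{aligned}
$$

There is one further constraint. Let

$$\eta_k=X_k\otimes X_k+Y_k\otimes Y_k+Z_k\otimes Z_k=\Pi_k^+-3\Pi_k^- .$$

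For $k\in\{i,j\}$,

$$\mathbb E\,\mathrm{tr}\big[\eta_k(W^\dagger)^{\otimes2}\eta_iW^{\otimes2}\big]=\mathbb E\sum_{P,P'\in\{X,Y,Z\}}\big(\mathrm{tr}[P'_kW^\dagger P_iW]\big)^2\ge0 .$$

Expand the left side in the projectors $\Pi_\alpha$. For $k=j$, the inputs $\emptyset,\{i\},\{j\},\{i,j\}$ contribute

$$(9-36p)+(36q-9)+(12q-9)+(9-108p)=48(q-3p).$$

For $k=i$ the same calculation gives $48(1-q-3p)$. Thus $|1-2q|\le1-6p$.

The numbers in Lemma 9 are $D_0=\sqrt{(1-p)(1-9p)}\ge1-9p$, $D_1=3p$, $D_2=1-q$ and $D_3=q$. They satisfy

$$|D_0-D_1|\le1=D_2+D_3,\qquad |D_2-D_3|\le1-6p\le D_0+D_1 .$$

So $\Gamma$ is stable, which completes the induction.

**Factorization.** Let $N$ be the total number of singlets. The polynomial $\mathbb E\,s^N=H(s,\dots,s)$ is even and has no zeros with positive real part. All its zeros are therefore imaginary. Its degree is at most $n$ and its value at $1$ is $1$, so

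$$\mathbb E\,s^N=\prod_{j=1}^{n/2}(1-p_j+p_js^2),\qquad p_j\in[0,1].$$

By (1),

$$G(x)=\mathrm{tr}\Big[\Omega\prod_{k=1}^n\Big(\mathbb I+\frac x3\eta_k\Big)\Big]=\mathbb E\Big[\Big(1+\frac x3\Big)^{n-N}(1-x)^N\Big].$$

Equation (2) now gives the factorization, with $a_j=(1-4p_j)/3$.

Finally, $g_a(y-1)$ has leading coefficient $(1-2a)/3>0$ and constant coefficient $4(1-2a)/3$. It is nonnegative on the real line, so its two roots are complex conjugates, possibly equal. Their product is $4$, so both have modulus $2$. ∎

## Appendix B: Proof of Lemma 3

We add gates on the input side. With no gates, $t_S=3^{-|S|}$, and we let $A$ contain each site independently with probability $1/3$.

For a gate of Haar type, the distribution of $V_1C$ is unchanged if a fresh layer of random single-qubit Cliffords is applied after it. The new eigenvalue $t'_S$ is therefore the average of the old eigenvalues over the support of the Pauli leaving $V_1$.

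An identity gate leaves $A$ unchanged, and a swap exchanges two sites. Consider a uniform Clifford on $\{i,j\}$. If $S$ misses $\{i,j\}$, then $t'_S=t_S$. Otherwise the output on the pair is uniform over the $15$ non-identity Paulis, up to sign. With $S_0=S\setminus\{i,j\}$, this gives

$$t'_S=\tfrac15t_{S_0\cup\{i\}}+\tfrac15t_{S_0\cup\{j\}}+\tfrac35t_{S_0\cup\{i,j\}} .$$

This equals $\Pr(S\subseteq A')$ for the following *update rule*. If $A$ contains exactly one of $i,j$, include both with probability $1/5$ and remove both otherwise. In all other cases keep $A$. A mixture of gates gives the corresponding mixture of rules.

It follows that $G(y-1)=\mathbb E\sum_{S\subseteq A}(y-1)^{|S|}=\mathbb E\,y^{|A|}$ and $\mathbb E|A|=nt$. The smallest eigenvalue is $t_{[n]}$. Equation (4) with $r=0$ then gives $1/K=2^nt_{[n]}=G(-1)=\Pr(A=\emptyset)$. ∎

## Appendix C: Proof of Theorem 4

We need the following estimate.

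**Lemma 10.** *Let $f$ be a polynomial of degree at most $n$ with nonnegative coefficients and no zeros in $|y|<2$. Suppose that $f(1)=1$ and $f(0)\ge e^{-\kappa}$, where $0<\kappa\le n$. With $\ell=\ln(en/\kappa)$,*

$$\ln f(1+x)\le39\,\kappa\ell\,x\qquad\text{for }0\le x\le\frac1{5\ell}.$$

*Proof.* On $|y|<2$, define the analytic functions $h=-\ln f$, with $h(1)=0$, and $F(y)=h(y)/(1-y)$. We may assume that $h$ is not constant. We bound $F$ on an outer and an inner circle, and then interpolate.

*Outer bound.* Summing over the zeros of $f$ gives $|h'(y)|\le n/(2-|y|)$. Integrating along the segment from $1$ to $y$ yields

$$|F(y)|\le2n\qquad\text{for }|y|\le3/2 . \tag{6}$$

*Inner bound.* The coefficients of $f$ are nonnegative, so $\mathrm{Re}\,h>0$ on the open unit disc and $0<h\le\kappa$ on $[0,1)$. The map $\zeta=(1-y)/(1+y)$ sends the disc to the right half-plane and $[0,1)$ to $(0,1]$. Write $\tilde h(\zeta)=h(y)$. For $\sigma\in(0,1]$, the Schwarz–Pick lemma gives

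$$\left|\frac{\tilde h(\zeta)-\tilde h(\sigma)}{\tilde h(\zeta)+\tilde h(\sigma)}\right|\le\left|\frac{\zeta-\sigma}{\zeta+\sigma}\right| .$$

Since $|\zeta+\sigma|^2-|\zeta-\sigma|^2=4\sigma\,\mathrm{Re}\,\zeta$, it follows that

$$|\tilde h(\zeta)|\le\kappa\,\frac{|\zeta+\sigma|+|\zeta-\sigma|}{|\zeta+\sigma|-|\zeta-\sigma|}\le\kappa\,\frac{|\zeta|^2+\sigma^2}{\sigma\,\mathrm{Re}\,\zeta}.$$

Choose $\sigma=\min(|\zeta|,1)$ and use $\mathrm{Re}\,\zeta=(1-|y|^2)/|1+y|^2$. The right side is at most $2\kappa|1-y|\max(|1+y|,|1-y|)/(1-|y|^2)$. Hence

$$|F(y)|\le\frac{4\kappa}{1-|y|^2}\qquad\text{for }|y|<1 . \tag{7}$$

*Interpolation.* Put $s=1/(5\ell)\le1/5$. Since $1-e^{-2s}\ge2s/(1+2s)\ge10s/7$, (7) gives $|F|\le14\kappa\ell$ on $|y|=e^{-s}$. Since $e^{2/5}<3/2$, (6) gives $|F|\le14\kappa\ell\,e^{\ell}$ on $|y|=e^{2/5}$. By Hadamard's three-circle theorem and the maximum principle, for $|y|\le e^s$,

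$$|F(y)|\le14\kappa\ell\,\exp\Big(\ell\,\frac{2s}{2/5+s}\Big)\le14e\,\kappa\ell\le39\,\kappa\ell .$$

The claim follows from $\ln f(1+x)=xF(1+x)$ and $1+s\le e^s$. ∎

By Theorem 1 and Lemma 3, $f(y)=G(y-1)$ satisfies the hypotheses of Lemma 10. Letting $x\to0$ gives $n/L=G'(0)\le39\kappa\ell$.

For general $w$, take $x=w/(\ell(39\kappa+5w))\le1/(5\ell)$. Then $G(x)\le e^w$, and (5) gives

$$L_w\ge\left(\frac{n}{e\,\ell\,(39\kappa+5w)}\right)^w\ge\left(\frac{n}{107\,(\kappa+w)\,\ell}\right)^w .$$

For the converse, Lemma 3 gives $1/K=\Pr(A=\emptyset)\ge1-\mathbb E|A|=1-n/L$. ∎

## Appendix D: Proof of Theorem 6

We construct two states with different fidelities and almost the same records. The idea is that the measurement confuses one randomly placed error with a global depolarization that retains a fraction $t$ of the state. A related effect separates cross-entropy from fidelity [19].

Let $\mathcal N$ be the channel that applies a uniformly random weight-one Pauli. It acts as $\mathcal N(P)=\xi_PP$, where $\xi_P=1-4|P|/(3n)$.

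**Concentration of $\xi_P$.** Since $G(3)=2^n$, the weights $\pi(P)=2^{-n}t_P$ form a probability distribution on $\mathcal P_n$. By (3), for $y>0$,

$$\mathbb E_\pi\,y^{|P|}=2^{-n}G(3y)\le\Big(\frac14+\frac{3t}{2}y+\frac{3(1-2t)}4y^2\Big)^{n/2}.$$

The bracket is the generating function of a variable in $\{0,1,2\}$ with mean $3(1-t)/2$. Also, $t-\xi_P=\frac4{3n}\big(|P|-\frac{3n(1-t)}4\big)$. Hoeffding's lemma therefore gives, for all real $\lambda$,

$$\mathbb E_\pi\,e^{\lambda(t-\xi_P)}\le e^{4\lambda^2/(9n)}\le e^{\lambda^2/(2n)} .$$

Thus $\Pr_\pi(|t-\xi_P|\ge u)\le2e^{-nu^2/2}$. Integrating this tail bound gives

$$\mathbb E_\pi(t-\xi_P)^{2m}\le2\,m!\,(2/n)^m\le B:=2\,(2m/n)^m . \tag{8}$$

**Choice of the target.** For a stabilizer state $\psi$, define

$$\Delta=(t\,\mathrm{id}-\mathcal N)^m\big(|\psi\rangle\langle\psi|-2^{-n}\mathbb I\big),\qquad \gamma=\langle\psi|\Delta|\psi\rangle,\qquad v=\sum_Pt_P\,\mathrm{tr}(\Delta P)^2 .$$

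The operator $\Delta$ is Hermitian and traceless, and $\|\Delta\|_1\le2(1+t)^m\le2(4/3)^m$.

For a uniformly random stabilizer state and $P\ne\mathbb I$, we have $\mathbb E\langle\psi|P|\psi\rangle^2=1/(2^n+1)$. Hence $\mathbb Ev\le B$ by (8), and

$$\mathbb E\gamma=(1-2^{-n})\,\frac1{4^n-1}\sum_{P\ne\mathbb I}(t-\xi_P)^m\ge\tfrac34\,t^m .$$

The last step uses the convexity of $u\mapsto u^m$ and the fact that $\xi_P$ has negative average over the non-identity Paulis. It follows that some $\psi$ satisfies $\gamma-t^mv/(4B)\ge t^m/2$. Equivalently,

$$\gamma\ge\frac{t^m}2\Big(1+\frac v{2B}\Big).$$

Fix this $\psi$ and put $\tilde\Delta=(3/4)^m\Delta/(1+v/(2B))$. Then

$$\|\tilde\Delta\|_1\le2,\qquad \langle\psi|\tilde\Delta|\psi\rangle\ge\frac12\Big(\frac{3t}4\Big)^m,\qquad \sum_Pt_P\,\mathrm{tr}(\tilde\Delta P)^2\le\frac{v}{(1+v/(2B))^2}\le\frac B2 .$$

**The two states.** Let $\tilde\Delta_\pm\ge0$ be the positive and negative parts of $\tilde\Delta$. They have the same trace, which is at most one. Define

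$$\rho_\pm=\tfrac12\tilde\Delta_\pm+\big(1-\tfrac12\mathrm{tr}\,\tilde\Delta_\pm\big)\,2^{-n}\mathbb I .$$

These are states with $\rho_\pm\ge2^{-n-1}\mathbb I$ and $\rho_+-\rho_-=\tilde\Delta/2$. Their fidelities with $\psi$ differ by at least $\frac14(3t/4)^m>2\epsilon$. The procedure thus distinguishes them with probability at least $2/3$, so their $T$-round records have total variation distance at least $1/3$.

Relative to uniform $b$, one record of $\rho$ has density $2^n\langle\phi|\rho|\phi\rangle$. For $\rho_-$ this density is at least $1/2$. By (1), the one-round divergence satisfies

$$\chi^2\le2\,\mathbb E\big(2^{n-1}\langle\phi|\tilde\Delta|\phi\rangle\big)^2=\frac12\sum_Pt_P\,\mathrm{tr}(\tilde\Delta P)^2\le\frac B4 .$$

Relative entropy is additive and at most $\chi^2$. Pinsker's inequality gives $1/9\le TB/8$, which is the claim. ∎

## Appendix E: Proof of Theorem 7

**(a) Brickwork.** By symmetry, all single-site eigenvalues at depth $d$ have a common value $t(d)$, and $t(0)=1/3$. The first layer maps a weight-one Pauli to a weight-one Pauli with probability $2/5$. Hence $t(d+1)\ge\frac25t(d)$.

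As $d\to\infty$, $t(d)$ tends to the global Clifford value $1/(2^n+1)<1/(2n)$. Let $d_*$ be the first depth with $t(d_*)\le1/(2n)$. Then $2n\le L<5n$, and Theorem 4 gives $K\le2$. The recursion also gives $d_*=\Omega(\log n)$.

The upper bound on $d_*$ is the usual domain-wall calculation [20]. Let a prime denote the update rule of Appendix B on a given pair. For fixed sets $A$ and $B$,

$$\mathbb E\,4^{|A'\cap B|}=\mathbb E\,4^{|A\cap B'|}.$$

Indeed, on both sides the pair contributes a factor $1$ if either set misses it. Otherwise it contributes $8/5$, $4$ or $16$, according to whether neither, one or both of the sets contain the whole pair.

Start from $B_0=\{1\}$ and move all updates from $A$ to $B$. Averaging over the initial set $A$ gives $1+3t(d)=\mathbb E\,2^{|B_d|}$.

After one layer, $\mathbb E[2^{|B_1|}\mathbf 1_{B_1\ne\emptyset}]=4/5$. In each later layer $d\le n/2$, a nonempty $B_{d-1}$ is an arc that splits exactly two gates. Each of them independently multiplies $2^{|B|}$ by a factor of mean $\frac15\cdot2+\frac45\cdot\frac12=\frac45$. So $3t(d)\le(4/5)^{2d-1}$ for $1\le d\le n/2$, and $d_*=\mathcal O(\log n)$.

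**(b) Blocks.** Let $k\ge1$ be the least integer with $k2^k\ge2n/\kappa$. Cut the line into blocks of size $k$ and at most one smaller block, and apply a uniformly random Clifford to each. A block of size $j$ contributes a factor $1/(2^j+1)$ to $t_S$ if it meets $S$, and $1$ otherwise. Therefore

$$K\le\tfrac32\,(1+2^{-k})^{n/k}\le\tfrac32\,e^{\kappa/2}<e^\kappa,\qquad 1/t_S\le(2^k+1)^{|S|}.$$

Minimality gives $k2^k\le8n/\kappa$. Also, $4^{k-1}\ge k2^{k-1}\ge e^{\ell-1}$, so $k\ge\ell/\ln4$. Hence $2^k+1\le12n/(\kappa k)<17n/(\kappa\ell)$.

Now replace each block Clifford by repeated sweeps of uniformly random nearest-neighbour Cliffords. A sweep induces an irreducible, aperiodic, doubly stochastic chain on the non-identity Paulis of the block. The eigenvalues therefore converge to those above. Both final inequalities are strict, so finitely many sweeps suffice.

**(c) Pairs.** First permute the qubits uniformly at random. This can be done with independent gates [21]. For $j=1,\dots,n-1$, swap positions $j$ and $j+1$ with probability $j/(j+1)$. The last position then holds a uniformly random qubit, and one repeats on the remaining positions.

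Next, independently for each pair $(2j-1,2j)$, apply random single-qubit Cliffords. Measure the pair in the Bell basis with probability $1-3t$, and in the computational basis otherwise. The eigenvalues on one pair are $t$ for weight one and $u=(1-2t)/3$ for weight two. Since $u\ge t^2$, we have $t_S\ge t^{|S|}$. Moreover,

$$G=g_t^{\,n/2},\qquad t_S=G_w\Big/\binom nw\quad\text{for }|S|=w,$$

where $G_w$ is the coefficient of $x^w$ in $G$. We must show that $2^nt_S\ge(1-o(1))/(\sqrt2K_*)$ for all $w$. Recall that $n^{-3/4}\le t\le1/20$, so $u\in[3/10,1/3]$.

*Extreme weights.* Suppose $\min(w,n-w)\le n/100$. A single term in the expansion of $g_t^{n/2}$ gives $G_w\ge t\,u^{n/2}$. The entropy bound gives $\binom nw\le2^{0.081n}$. Since $(4u)^{n/2}\ge2^{0.131n}$, we obtain $2^nt_S\ge t\,2^{0.05n}\ge1$ for large $n$. This suffices because $K_*\ge1$.

*Remaining weights.* Let $\nu=w/n\in[0.01,0.99]$. Let $J$ take the values $0,1,2$ with probabilities

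$$(q_0,q_1,q_2)=(1,\,2tx,\,ux^2)/g_t(x),$$

and choose $x>0$ such that $\mathbb EJ=2\nu$. This $x$ lies in a fixed compact subset of $(0,\infty)$. Hence $q_0,q_2\ge c$ and $q_1\ge ct$, where $c$ denotes positive absolute constants. For independent copies $J_1,\dots,J_{n/2}$,

$$t_S=\frac{G(x)}{(1+x)^n}\cdot\frac{\Pr(J_1+\dots+J_{n/2}=w)}{\Pr\big(\mathrm{Bin}(n,\frac x{1+x})=w\big)} . \tag{9}$$

By (4) with $r=1/(1+x)$, the first factor is at least $2^{-n}\min_{\mathbb R}G=2^{-n}/K_*$.

The binomial probability is largest when the success probability is $\nu$. By Stirling's formula it is at most $(1+o(1))/\sqrt{2\pi n\nu(1-\nu)}$.

The probability in the numerator equals $\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)^{n/2}d\theta$, where $\varphi(\theta)=\mathbb E\,e^{\mathrm i\theta(J-2\nu)}$. We have

$$|\varphi(\theta)|^2=1-2q_0q_2(1-\cos2\theta)-2q_1(q_0+q_2)(1-\cos\theta).$$

Let $\sigma^2=\mathrm{Var}\,J\ge c$, and split the integral into three ranges.

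- For $|\theta|\ge\pi/2$, the integrand has modulus at most $e^{-cnt}\le e^{-cn^{1/4}}$.
- For $n^{-2/5}\le|\theta|\le\pi/2$, it has modulus at most $e^{-cn\theta^2}\le e^{-cn^{1/5}}$.
- For $|\theta|\le n^{-2/5}$, Taylor expansion gives $\varphi(\theta)^{n/2}=e^{-n\sigma^2\theta^2/4}(1+\mathcal O(n^{-1/5}))$.

The numerator is therefore $(1+o(1))/\sqrt{\pi n\sigma^2}$, uniformly in $t$ and $w$. A variable in $[0,2]$ with mean $2\nu$ has $\sigma^2\le4\nu(1-\nu)$. The second factor in (9) is thus at least $(1-o(1))/\sqrt2$, which completes the proof. ∎
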